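\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{Parameter convergence of incremental adaptive systems:\\ an Osgood criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether the incremental adaptation law identifies the unknown parameters. The regressors considered are bounded, persistently exciting on the update grid, and have a concave modulus of continuity $\omega$ as functions of time. With or without saturation, the mean-square parameter error over one update interval is shown to be $O(\exp(-c\int_{1/t}^1 dr/\omega(r)))$ for some $c>0$. For the unsaturated law with any given gains, a nearly constant scalar regressor attains this bound up to the value of $c$. Convergence is guaranteed for the whole class, under either law, if and only if $\int_0^1 dr/\omega(r)=\infty$. In particular, it can fail for H\"older continuous regressors for which the integral law converges exponentially.
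\end{abstract}

\end{frontmatter}

\section{Introduction}

The plant studied in this paper is
\[
\dot x=\theta^{0\top}\varphi(t,x)+bu ,
\]
with scalar state and input, a known continuous regressor $\varphi$, an unknown constant vector $\theta^0$, and an unknown gain $b$ of known sign. For a reference $x_d$, the error $e=x-x_d$ obeys
\[
\dot e=b(\theta^\top\varphi+u),\qquad \theta=\theta^0/b\in\mathbb R^n .
\]
When $x_d$ is not constant, $-\dot x_d$ is counted as one more entry of $\varphi$, with coefficient $1/b$. The controller is $u=-\sgn(b)\kappa e-\hat\theta^\top\varphi$ throughout, with $\kappa>0$.

We first recall what is known for the integral law $\dot{\hat\theta}=\sgn(b)\gamma\varphi e$, $\gamma>0$. Suppose that, as a function of time, $\varphi$ is bounded, uniformly continuous and persistently exciting:
\begin{equation}\label{pe}
\int_t^{t+T}\varphi\varphi^\top ds\ge\beta_0 I\quad(t\ge0),\qquad\text{for some }T,\beta_0>0 .
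\end{equation}
Then $\hat\theta\to\theta$ exponentially, whatever the modulus of continuity of $\varphi$. See \cite{morgan} for the underlying stability theorem, \cite{boyd} for spectral conditions on the reference, and \cite{jenkins} for the dependence of the rate on the initial state.

Sun \cite{sun} proposed to use instead the incremental law
\begin{equation}\label{law}
\hat\theta(t)=\hat\theta(t-\tau)+\sgn(b)\gamma\varphi(t,x(t))e(t),\qquad
\hat\theta=\hat\theta_0\ \text{ on }[-\tau,0),
\end{equation}
or its saturated version, in which the right-hand side is clipped to a box containing $\theta$ and $\hat\theta_0$. (The update is printed in \cite{sun} with the opposite sign. The sign used here is the one for which the cross terms of the Lyapunov calculation cancel.) It is proved there that $e\to0$ and that $\int_{t-\tau}^t\|\hat\theta\|^2ds$ is bounded. Slow parameter convergence of the integral law is given as a motivation, but the convergence of the estimate \eqref{law} is not examined.

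Laws of the same form appear in repetitive control \cite{hara,dixon} and in periodic adaptive control \cite{xu}, where the object is tracking in a periodic environment. For a constant regressor the loop is time-invariant. Such a loop around a strictly proper plant is not exponentially stable \cite{hara}, and resolvent methods give strong stability and decay rates for classes of passive time-invariant loops \cite{paunonen}. Weak and strong stability under persistent excitation are studied in \cite{hante}, for infinite-dimensional systems whose damping is multiplied by a scalar signal. These results do not cover \eqref{law}, where $\tau$ is a design parameter, the regressor need not be periodic, and its variation enters the lossless coupling between $e$ and $\hat\theta$.

Does persistent excitation make the incremental estimate converge to $\theta$? Since \eqref{law} repeats its initial jump at every multiple of $\tau$, we measure the error in mean square over $[t-\tau,t]$. Since it links only instants that differ by multiples of $\tau$, we assume excitation on grids of step $\tau$, which follows from \eqref{pe} when $\tau$ is small. We show that convergence holds for all such bounded regressors with a given concave modulus of continuity $\omega$ if and only if $\omega$ satisfies Osgood's condition
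\begin{equation}\label{osgood}
\int_0^1\frac{dr}{\omega(r)}=\infty .
\end{equation}
For the unsaturated law we also find the worst-case rate, up to a constant factor in the exponent. It is a negative power of $t$ for Lipschitz regressors and a negative power of $\log t$ for log-Lipschitz ones.

The reason for \eqref{osgood} can be described informally. A component of the parameter error at a high frequency $N$ is damped at a rate of order $N^{-2}$. A ripple of height $\omega(1/N)$ in the regressor can move it to frequency $3N$ in a time of order $N/\omega(1/N)$. The fraction of energy lost on the way is of order $1/(N\omega(1/N))$, and these losses are summable over a geometric sequence of frequencies exactly when \eqref{osgood} fails.

Passing a solution from one mode to the next is the idea of Pli\'s's counterexample \cite{plis}, which Del Santo and Prizzi \cite{delsanto} adapted to show that Osgood's condition is sharp for parabolic backward uniqueness. Resonant coefficients of limited regularity go back to \cite{cdgs}, and resonance is used to slow energy decay in \cite{ghisi}. We borrow these ideas, but the proofs below are self-contained.

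\section{Analysis of parameter convergence}

Measure time in units of $\tau$, and put
\[
a=\tau\kappa|b|,\qquad \phi=\sqrt{\tau\gamma|b|}\,\varphi,\qquad
z=\sgn(b)\sqrt{\tau|b|/\gamma}\,(\hat\theta-\theta).
\]
Both versions of the closed loop then take the form
\begin{equation}\label{sys}
\dot e=-ae-\phi^\top z,\qquad z(t)=P[\,z(t-1)+\phi(t)e(t)\,],\qquad t\ge0,
\end{equation}
with $z=z_0\in K$ on $[-1,0)$. Here $P$ is the Euclidean projection onto $K$, where $K=\mathbb R^n$ for the unsaturated law and $K$ is a compact box containing $0$ for the saturated law. For a given continuous signal $\phi$, the method of steps yields a unique global solution. State-dependent regressors are treated in Corollary \ref{cor.state}. Define
\[
W(t)=\int_{t-1}^t\|z(s)\|^2ds,\qquad L(t)=e^2(t)+W(t).
\]
Up to a constant factor, $L$ is the functional used in \cite{sun}.

Let $v(t)=z(t-1)+\phi(t)e(t)-z(t)$ be the part removed by saturation. The standard properties of a projection give
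\begin{equation}\label{proj}
v(t)^\top(y-z(t))\le0\quad(y\in K),\qquad \|z(t)-z(t-1)\|\le\|\phi(t)\|\,|e(t)| .
\end{equation}
In particular, $z^\top v\ge0$ and $(z(t)-z(s))^\top(v(t)-v(s))\ge0$. From $\|y\|^2-\|y'\|^2\le2y^\top(y-y')$ we obtain, almost everywhere,
\begin{equation}\label{dL}
\dot L\le-2ae^2-2z^\top v\le-2ae^2 .
\end{equation}

By a \emph{modulus} we mean a continuous, concave, strictly increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. The ratio $r/\omega(r)$ is then nondecreasing and at most $1/\omega(1)$. Set
\[
G(t)=\int_{1/t}^1\frac{dr}{\omega(r)},\qquad t\ge1 .
\]
As a function of $\log t$, $G$ is concave with slope at most $1/\omega(1)$. Hence
\begin{equation}\label{G}
G(t)\le3G(t^{1/3}),\qquad G(t)-G(s)\le\frac{\log(t/s)}{\omega(1)}\quad(t\ge s\ge1).
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{assumption}\label{as.mod}
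$\|\phi(t)\|\le M$ for some $M$, and $\|\phi(t)-\phi(s)\|\le\omega(|t-s|)$ whenever $|t-s|\le1$.
\end{assumption}

\begin{assumption}\label{as.pe}
There are an integer $m\ge1$ and constants $\beta>0$, $t_*\ge0$ such that
\[
\sum_{j=0}^{m-1}\phi(t+j)\phi(t+j)^\top\ge\beta I\qquad\text{for all }t\ge t_* .
\]
\end{assumption}

The following lemma takes the place of a Barbalat-type argument.

\begin{lemma}\label{lem.seq}
Let $L_k$, $E_k$, $\Lambda_k$ be nonnegative sequences with $\Lambda_0\ge L_0$ and
\begin{gather}
L_{k+1}\le L_k-2aE_k^2,\qquad \Lambda_{k+1}=\Lambda_k+E_k\sqrt{L_k},\label{seq1}\\
L_k\le C_1\bigl(\omega(r)\Lambda_k+E_k^2/r^2\bigr)\qquad\text{for all }r\in(0,1].\label{seq2}
\end{gather}
Then $L_k\le C\Lambda_0\exp(-cG(k))$ for $k\ge1$, where $c$ and $C$ depend only on $a$, $C_1$ and $\omega(1)$.
\end{lemma}

The proof is given in the Appendix.

\begin{theorem}\label{thm.upper}
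Under Assumptions \ref{as.mod} and \ref{as.pe}, every solution of \eqref{sys}, saturated or not, satisfies
\begin{equation}\label{upper}
L(t)\le CL(0)\exp(-cG(t)),\qquad t\ge1,
\end{equation}
where $c$ and $C$ depend only on $a,M,\omega,m,\beta,t_*$. In particular, $W(t)\to0$ if \eqref{osgood} holds. Whether or not \eqref{osgood} holds, $e(t)\to0$ and $\int_{t-1}^t z(s)\,ds\to0$.
\end{theorem}

\begin{proof}
Put $p=m+1$ and $t_k=t_*+kp$, and define
\[
L_k=L(t_k),\qquad E_k^2=\int_{t_k}^{t_{k+1}}e^2dt,\qquad
\Lambda_k=L(0)+\sum_{j<k}E_j\sqrt{L_j}.
\]
Then \eqref{seq1} follows from \eqref{dL}, and the task is to prove \eqref{seq2}. As $L$ is nonincreasing,
\begin{equation}\label{block}
E_k^2\le pL_k,\qquad \int_{t_k}^{t_{k+1}}\|z(t+s)\|^2dt\le pL_k\quad(s\ge-1).
\end{equation}
It follows that $\Lambda_{k+1}\le(1+\sqrt p)\Lambda_k$ and $\int_{t_k}^{t_{k+1}}\dot e^2dt\le CL_k$. Therefore
\begin{equation}\label{esup}
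\max_{[t_k,t_{k+1}]}e^2\le E_k^2+2\int_{t_k}^{t_{k+1}}|e\dot e|\,dt\le CE_k\sqrt{L_k}.
\end{equation}

\emph{Step 1: comparison with a translate.} Fix $r\in(0,1]$, and write $f^r(t)=f(t+r)$ and $\Delta f=f^r-f$. Subtracting \eqref{sys} from its translate gives
\begin{align*}
\Delta\dot e&=-a\,\Delta e-\phi^\top\Delta z-(\Delta\phi)^\top z^r,\\
\Delta z(t)-\Delta z(t-1)&=\phi\,\Delta e+(\Delta\phi)e^r-\Delta v .
\end{align*}
Let $H_r(t)=(\Delta e(t))^2+\int_{t-1}^t\|\Delta z\|^2ds$. Since $(\Delta z)^\top\Delta v\ge0$, the calculation that led to \eqref{dL} now gives
\begin{align*}
\dot H_r&\le2(\Delta\phi)^\top(e^r\Delta z-z^r\Delta e)
=2(\Delta\phi)^\top(ez^r-e^rz)\\
&\le2\omega(r)\bigl(|e|\,\|z^r\|+|e^r|\,\|z\|\bigr).
\end{align*}
On $[0,1)$, both $\|z-z_0\|$ and $|\dot e|$ are at most $C\sqrt{L(0)}$. Also $\Delta z=0$ on $[-1,-r)$. Thus $H_r(0)\le CrL(0)\le C\omega(r)L(0)$. Integrating, and using $t_k+1+r\le t_{k+1}$ and \eqref{block}, we find
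\begin{align}
H_r(t_k+1)&\le H_r(0)+2\omega(r)\int_0^{t_{k+1}}|e(t)|\bigl(\|z(t+r)\|+\|z(t-r)\|\bigr)dt\notag\\
&\le C\omega(r)\Lambda_{k+1}\le C\omega(r)\Lambda_k .\label{H}
\end{align}
The part of the integral over $[0,t_*]$ has been bounded by $CL(0)$.

\emph{Step 2: local averages.} Let $\bar z(t)=r^{-1}\int_0^r z(t+s)\,ds$, and let $\|\cdot\|_k$ be the norm of $L^2(t_k,t_k+1)$. By \eqref{H},
\begin{equation}\label{high}
\|z-\bar z\|_k^2\le\sup_{0<s\le r}H_s(t_k+1)\le C\omega(r)\Lambda_k .
\end{equation}
For $t\in[t_k,t_k+1]$, $0\le j<m$ and $0\le s\le r$, the instant $t'=t+j+s$ lies in $[t_k,t_{k+1}]$, and
\begin{align*}
\phi(t+j)^\top z(t+s)={}&[\phi(t+j)-\phi(t')]^\top z(t+s)\\
&+\phi(t')^\top[z(t+s)-z(t')]-ae(t')-\dot e(t').
\end{align*}
Average this identity over $s$ and take the norm $\|\cdot\|_k$. The first term on the right contributes at most $\omega(r)\sqrt{L_k}$. By \eqref{proj}, the second contributes at most $mM^2E_k$. The third contributes at most $aE_k$. The average of $\dot e(t')$ is $[e(t+j+r)-e(t+j)]/r$, whose norm is at most $2E_k/r$. Squaring, summing over $j$ and applying Assumption \ref{as.pe} yields
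\begin{equation}\label{low}
\|\bar z\|_k^2\le C\bigl(\omega(r)^2L_k+E_k^2/r^2\bigr).
\end{equation}

\emph{Step 3: conclusion.} By \eqref{proj}, $W(t_k)\le2\|z\|_k^2+2M^2E_k^2$. Combining this with \eqref{esup}, \eqref{high}, \eqref{low} and $L_k\le\Lambda_k$, we get
\[
L_k\le C\bigl(\omega(r)\Lambda_k+E_k^2/r^2\bigr)+CE_k\sqrt{L_k}.
\]
The last term is at most $L_k/2+CE_k^2$, so \eqref{seq2} holds and Lemma \ref{lem.seq} applies. For $t\in[t_k,t_{k+1}]$ with $k\ge1$, we have $L(t)\le L_k$, and $G(t)\le G(k)+C$ by \eqref{G}. This proves \eqref{upper}, the range $t\le t_1$ being covered by enlarging $C$.

Finally, $E_k\to0$ by \eqref{seq1}, so \eqref{esup} gives $e\to0$. Shifting a unit interval by at most $r$ changes the integral of $z$ over it by at most $2\sqrt{rL(0)}$. Hence \eqref{low} implies
\[
\limsup_{k\to\infty}\Bigl\|\int_{t_k}^{t_k+1}z\,ds\Bigr\|\le C\bigl(\sqrt r+\omega(r)\bigr)\sqrt{L(0)}
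\]
for every $r$, and the left side is zero. By \eqref{proj}, $\int_{t-1}^t z\,ds$ varies by at most $CE_k$ on $[t_k,t_{k+1}]$, so it tends to zero.
\end{proof}

For a state-dependent regressor we have $\phi(t)=\Phi(t,e(t))$, where
\[
\Phi(t,y)=\sqrt{\tau\gamma|b|}\,\varphi(\tau t,x_d(\tau t)+y).
\]
With saturation, the assumptions can be checked without knowing the solution.

\begin{corollary}\label{cor.state}
Suppose that $\Phi(\cdot,0)$ is bounded and satisfies Assumption \ref{as.pe}, and that for each $R>0$ there is $C_R$ such that
\[
\|\Phi(t,y)-\Phi(s,y')\|\le C_R\bigl(\omega(|t-s|)+|y-y'|\bigr)
\]
whenever $|t-s|\le1$ and $|y|,|y'|\le R$. Then every solution under the saturated law satisfies \eqref{upper}, with constants that may depend on the solution.
\end{corollary}

\begin{proof}
By \eqref{dL}, $e$ is bounded and square integrable. The solution is therefore global and $\phi$ is bounded. As $K$ is bounded, so is $\dot e$. Since $r\le\omega(r)/\omega(1)$, the signal $\phi$ has modulus $C\omega$. Barbalat's lemma gives $e\to0$, so $\phi(t)-\Phi(t,0)\to0$. Thus $\phi$ satisfies Assumption \ref{as.pe} with $\beta/2$ and a larger $t_*$, and Theorem \ref{thm.upper} applies.
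\end{proof}

\begin{remark}
In the original time scale, let $\varphi$ have bound $M_0$ and modulus $\omega_0$, and let it satisfy \eqref{pe}. With $m=\lceil T/\tau\rceil$, comparison with a Riemann sum gives
\[
\tau\sum_{j=0}^{m-1}(\varphi\varphi^\top)(t+j\tau)\ge\bigl(\beta_0-2(T+\tau)M_0\,\omega_0(\tau)\bigr)I .
\]
So Assumption \ref{as.pe} holds for all small $\tau$. For general $\tau$, \eqref{pe} is not enough. If $\phi(t)=(\cos2\pi t,\sin2\pi t)^\top$, the unsaturated law never updates the component of $z(t)$ orthogonal to $\phi(t)$.
\end{remark}

\section{Worst-case regressors}

This section shows that Theorem \ref{thm.upper} cannot be improved, even for one parameter and a nearly constant regressor.

\begin{theorem}\label{thm.lower}
Let $n=1$, $a>0$ and $0<\delta<g$, and let $\omega$ be a modulus. There are a $C^\infty$ regressor $\phi$, with
\[
|\phi(t)-g|\le\delta,\qquad \phi(t)\to g,\qquad |\phi(t)-\phi(s)|\le\omega(|t-s|)\quad(|t-s|\le1),
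\]
and a line through the origin of $\mathbb R^2$, such that the following holds for every pair $(e_0,z_0)$ off that line.
\begin{enumerate}
\item[(i)] For some $c,C>0$, the unsaturated solution with initial data $(e_0,z_0)$ satisfies $W(t)\ge c\exp(-CG(t))$ for all large $t$.
\item[(ii)] If \eqref{osgood} fails and $0$ is interior to $K$, the saturated solution with initial data $\varsigma(e_0,z_0)$ satisfies $\lim_{t\to\infty}W(t)>0$ for all sufficiently small $\varsigma>0$.
\end{enumerate}
\end{theorem}

Such a regressor satisfies Assumption \ref{as.pe} with $m=1$. We prove the theorem by pairing the solution with an approximate solution of the adjoint system. For smooth complex functions $\eta$ and $w$, let
\[
J(t)=\eta(t)e(t)+\int_{t-1}^t w(s+1)z(s)\,ds .
\]
Using \eqref{sys} and $z(t-1)=z(t)-\phi e+v$, we find
\begin{equation}\label{dJ}
\dot J=eR_1+zR_2-wv,
\end{equation}
where
\[
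R_1=\dot\eta-a\eta+\phi w,\qquad R_2=w(t+1)-w(t)-\phi\eta .
\]
When $\phi\equiv g$, both residuals vanish for $(\eta,w)=(g/(a-\lambda),1)\exp(\lambda t)$, provided that
\begin{equation}\label{char}
\exp(\lambda)-1=\frac{g^2}{a-\lambda}.
\end{equation}
For large $N\in2\pi\mathbb N$, the map $\zeta\mapsto\log(1+g^2/(a-iN-\zeta))$ is a contraction of the closed unit disc. Its fixed point gives a root $\lambda_N=iN+\zeta$ of \eqref{char}, with
\begin{equation}\label{root}
\lambda_N=iN+\frac{ig^2}{N}+O(N^{-2}).
\end{equation}
Denote the corresponding pair $(\eta,w)$ by $\Psi_N$. The next lemma turns $\Psi_N$ into $\Psi_{3N}$.

\begin{lemma}\label{lem.triple}
There are $N_*$ and $C_2$, depending only on $a$ and $g$, with the following property. Let $N\in2\pi\mathbb N$, $N\ge N_*$, $N^{-1}\le\epsilon\le N^{-1/2}$ and $T=N/\epsilon$. Then there are smooth functions $\phi$ (real) and $\eta,w$ (complex) on $\mathbb R$ such that:
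\begin{enumerate}
\item[(a)] $\phi=g$ outside $[T/4,3T/4]$, $|\phi-g|\le C_2\epsilon$, and $|\dot\phi|\le C_2N\epsilon$;
\item[(b)] $(\eta,w)$ equals $\Psi_N$ for $t\le T/4$ and a constant multiple of $\Psi_{3N}$ for $t\ge3T/4$, and $|w(T)|\le\exp(C_2/(N\epsilon))$;
\item[(c)] $N|\eta|+|w|\le C_2$ on $[0,T+1]$, while $|R_1|\le C_2\epsilon^2$ and $|R_2|\le C_2\epsilon/T$ on $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\lambda_N=\mu_1+i\xi_1$ and $\lambda_{3N}=\mu_3+i\xi_3$. Set $\Omega=\xi_3-\xi_1$, $\xi_{-1}=\xi_1-\Omega$, $\xi_5=\xi_3+\Omega$ and $F_l(t)=\exp(i\xi_lt)$. By \eqref{root},
\begin{equation}\label{freq}
\mu_1,\mu_3=O(N^{-2}),\quad \xi_l=lN+O(N^{-1}),\quad \xi_5=5N-\frac{g^2}{3N}+O(N^{-2}).
\end{equation}
Note that $2\cos(\Omega t)F_l=F_{l-2}+F_{l+2}$ for $l=1,3$.

Fix a smooth real function $\Theta$ equal to $0$ on $(-\infty,1/4]$ and to $\pi/2$ on $[3/4,\infty)$. With $\vartheta(t)=\Theta(t/T)$, define
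\begin{gather*}
\rho(t)=\exp\int_0^t(\mu_1\cos^2\vartheta+\mu_3\sin^2\vartheta)\,ds,\qquad
A=\rho\cos\vartheta,\qquad B=i\rho\sin\vartheta,\\
\chi=\dot\vartheta-(\mu_3-\mu_1)\sin\vartheta\cos\vartheta,\qquad h=\frac{3N\chi}{4g^2}.
\end{gather*}
Differentiation gives
\begin{equation}\label{AB}
\dot A=\mu_1A+i\chi B,\qquad \dot B=\mu_3B+i\chi A .
\end{equation}
Since $T\le N^2$, we have $\mu_1,\mu_3,\chi=O(T^{-1})$ and $\dot\chi=O(T^{-2})$. Thus $h=O(\epsilon)$ and $\dot h=O(\epsilon/T)$. On $[0,T+1]$, the derivatives of $A$ and $B$ of order $j=0,1,2$ are $O(T^{-j})$. Now put
\begin{gather*}
\phi=g(1+2h\cos\Omega t),\qquad w=AF_1+BF_3-hBF_5,\qquad \eta=\eta^{(0)}+\eta^{(1)},\\
\eta^{(0)}=\frac{gAF_1}{a-\lambda_N}+\frac{gBF_3}{a-\lambda_{3N}},\qquad
\eta^{(1)}=\frac{igh}{N}\Bigl(-AF_{-1}+BF_1+\frac13AF_3\Bigr).
\end{gather*}
The function $h$ vanishes outside $[T/4,3T/4]$, and $|w(T)|=\rho(T)\le\exp(CT/N^2)$. This gives (a), (b) and the first bound in (c).

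For $R_1$, \eqref{freq} and \eqref{AB} give
\begin{align*}
\dot\eta^{(0)}-a\eta^{(0)}&=-g(AF_1+BF_3)+O(1/(NT)),\\
\dot\eta^{(1)}-a\eta^{(1)}&=-gh(AF_{-1}+BF_1+AF_3)+O(\epsilon/N),\\
\phi w&=g(AF_1+BF_3)+gh(AF_{-1}+BF_1+AF_3)+O(\epsilon^2).
\end{align*}
The sum is $O(\epsilon^2)$, because $1/N\le\epsilon$.

For $R_2$, observe that $T^{-2}\le1/(NT)=\epsilon/N^2\le\epsilon^2/N=\epsilon/T$. By Taylor's formula,
\[
A(t+1)=\exp(\mu_1)A+i\chi B+O(T^{-2}),
\]
and similarly for $B$. Also $\exp(i\xi_l)=1+O(N^{-1})$, and $\exp(i\xi_5)=1-ig^2/(3N)+O(N^{-2})$. Using \eqref{char}, we obtain
\[
w(t+1)-w(t)=g\eta^{(0)}+i\chi(BF_1+AF_3)+\frac{ig^2h}{3N}BF_5+O(\epsilon/T).
\]
On the other hand, $\eta^{(0)}=(ig/N)(AF_1+\frac13BF_3)+O(N^{-2})$, so
\begin{align*}
\phi\eta&=g\eta^{(0)}+g\eta^{(1)}+\frac{ig^2h}{N}\Bigl(AF_{-1}+AF_3+\frac13BF_1+\frac13BF_5\Bigr)+O(\epsilon/T)\\
&=g\eta^{(0)}+\frac{4ig^2h}{3N}(BF_1+AF_3)+\frac{ig^2h}{3N}BF_5+O(\epsilon/T).
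\end{align*}
By the definition of $h$, the difference $R_2$ is $O(\epsilon/T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
Suppose first that $\omega(r)/r$ is bounded. Then $G(t)\ge c\log t$, and only (i) is needed. Take $\phi\equiv g$ and $(\eta,w)=\Psi_N$. By \eqref{dJ} and \eqref{char},
\[
J(t)=J(0)=\frac{g}{a-\lambda_N}\Bigl(e_0+\frac{gz_0}{\lambda_N}\Bigr).
\]
Let $e_0\ne0$. For large $t$, choose $N\in2\pi\mathbb N$ with $\sqrt t\le N\le2\sqrt t$. Then \eqref{root} gives
\[
c/N\le|J(t)|\le C\bigl(|e(t)|/N+\sqrt{W(t)}\bigr).
\]
Since $e(t)\to0$, it follows that $W(t)\ge c/t\ge c\exp(-CG(t))$ for large $t$.

From now on, $\omega(r)/r\to\infty$ as $r\to0$.

\emph{Step 1: the regressor.} For a large $N_0\in2\pi\mathbb N$, set
\[
N_j=3^jN_0,\quad \epsilon_j=\min\Bigl\{\frac{\omega(1/N_j)}{2C_2},\,N_j^{-1/2}\Bigr\},\quad
T_j=\frac{N_j}{\epsilon_j},\quad S_j=\sum_{l<j}T_l .
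\]
We have $\inf_jN_j\epsilon_j\to\infty$ as $N_0\to\infty$. We may therefore assume that $N_0\ge N_*$ and, for all $j$,
\[
N_j\epsilon_j\ge1,\qquad C_2\epsilon_j\le\delta,\qquad \exp(C_2/(N_j\epsilon_j))\le3^{1/8}.
\]
Let $\phi_j,\eta_j,w_j$ be given by Lemma \ref{lem.triple} for $N_j$ and $\epsilon_j$. Put $\alpha_0=1$ and $\alpha_{j+1}=\alpha_jw_j(T_j)$, so that $|\alpha_j|\le3^{j/8}$. On $[S_j,S_{j+1}]$ define
\[
\phi(t)=\phi_j(t-S_j),\qquad (\eta,w)(t)=\alpha_j\,(\eta_j,w_j)(t-S_j),
\]
and let $\phi=g$ for $t<0$. By (a) and (b), consecutive formulas agree within distance $1$ of each junction. The functions are thus smooth, and on the $j$th interval the bounds (c) hold with an extra factor $|\alpha_j|$. In particular $\eta(t)\to0$.

By (a), $|\phi-g|\le\delta$ and $\phi\to g$. An interval of length at most $1$ meets at most one ripple, say the $j$th. For $t$ and $s$ in such an interval,
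\begin{align*}
|\phi(t)-\phi(s)|&\le C_2\epsilon_j\min\{2,N_j|t-s|\}\\
&\le\omega(1/N_j)\min\{1,N_j|t-s|\}\le\omega(|t-s|),
\end{align*}
by concavity and monotonicity of $\omega$.

Since $r/\omega(r)$ is nondecreasing,
\[
\frac1{N_l\epsilon_l}\le N_l^{-1/2}+\frac{2C_2}{\log3}\int_{1/N_l}^{3/N_l}\frac{dr}{\omega(r)} .
\]
Sum over $l<j$ and use (b), together with $S_j\ge T_{j-1}\ge N_{j-1}$. This gives
\begin{equation}\label{alpha}
|\alpha_j|\le C\exp(CG(S_j)),\qquad j\ge1 .
\end{equation}

\emph{Step 2: the pairing has a nontrivial limit.} By \eqref{dL}, $\int_0^\infty e^2dt\le L(0)/(2a)$ and $W\le L(0)$. Hence (c) yields
\[
\int_{S_j}^{S_{j+1}}\bigl(|eR_1|+|zR_2|\bigr)dt
\le C|\alpha_j|\bigl(\epsilon_j^2\sqrt{T_j}+\epsilon_j\bigr)\sqrt{L(0)} .
\]
Both $\epsilon_j$ and $\epsilon_j^2\sqrt{T_j}=(N_j\epsilon_j^3)^{1/2}$ are at most $N_j^{-1/4}$. So, for either law,
\begin{equation}\label{tail}
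\int_{S_j}^\infty\bigl(|eR_1|+|zR_2|\bigr)dt\le C\,3^{-j/8}N_0^{-1/4}\sqrt{L(0)},
\end{equation}
with $C$ depending only on $a$ and $g$.

The unsaturated system is linear. It can be started from any state $X=(e(0),z|_{[-1,0)})$ in $\mathcal H=\mathbb R\times L^2(-1,0)$, and \eqref{dL}, \eqref{dJ} and \eqref{tail} remain valid. Thus $\ell(X)=\lim_{t\to\infty}J(t)$ defines a bounded real-linear map from $\mathcal H$ to $\mathbb C$. For $e(0)=0$ and $z(s)=\cos N_0s$, we have $L(0)=1/2$ and
\[
J(0)=\int_0^1\exp(\lambda_{N_0}s)\cos(N_0s)\,ds=\frac12+O(N_0^{-1}).
\]
By \eqref{tail}, $\ell$ is not the zero map if $N_0$ is large enough. We fix such an $N_0$.

\emph{Step 3: constant initial estimates.} For $\sigma\in[0,1)$, use the delayed regressor $\phi(t-\sigma)$, which equals $g$ on $[0,\sigma]$. With $(e_0,z_0)=(1,0)$, we have $z=ge$ and $\dot e=-(a+g^2)e$ there. The state reached at time $\sigma$ is therefore a positive multiple of
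\[
X_\sigma=\bigl(1,\ g\exp(-(a+g^2)s)\,\mathbf 1_{[-\sigma,0)}(s)\bigr).
\]
Since $X_0=(1,0)$ and step functions are dense in $L^2(-1,0)$, the states $X_\sigma$ span a dense subspace of $\mathcal H$. Hence $\ell(X_\sigma)\ne0$ for some $\sigma$.

The regressor of the theorem is $\phi(t-\sigma)$ for this $\sigma$. Applying $\ell$ to the state at time $\sigma$ gives a nonzero real-linear function of $(e_0,z_0)$, whose kernel lies in a line. Fix a pair off this line, and let $J_\infty\ne0$ be the value of the function there. In the rest of the proof, time is counted from $\sigma$.

Since $J(t)\to J_\infty$ and $\eta e\to0$, we have
\[
|J_\infty|/2\le C_2|\alpha_j|\sqrt{W(t)}\qquad\text{for }t\in[S_j,S_{j+1}]
\]
when $j$ is large. Together with \eqref{alpha}, this proves (i).

\emph{Step 4: saturation.} If \eqref{osgood} fails, then $w$ is bounded by \eqref{alpha}. Choose $d>0$ with $[-d,d]\subset K$. Taking $y=d\sgn v$ in \eqref{proj} gives $zv\ge d|v|$. So by \eqref{dL}, the saturated solution with data $\varsigma(e_0,z_0)$ satisfies
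\[
\int_0^\infty|wv|\,dt\le CL(0)\le C\varsigma^2 .
\]
Choose $j$ so that the unsaturated solution with data $(e_0,z_0)$ has $|J(S_j)|\ge3|J_\infty|/4$, and so that the right side of \eqref{tail} is at most $|J_\infty|/4$ for that solution. This solution is bounded up to time $S_j$. For small $\varsigma$, its multiple by $\varsigma$ therefore has $|z|\le d$ up to $S_j$, and coincides there with the saturated solution. For the latter, \eqref{dJ} and \eqref{tail} now give
\[
|J(t)|\ge\varsigma|J_\infty|/2-C\varsigma^2,\qquad t\ge S_j .
\]
The right side is positive for small $\varsigma$. As $|J|\le C\sqrt L$, the nonincreasing function $L$ has a positive limit. Since $e\to0$ by Theorem \ref{thm.upper}, $W$ has the same limit.
\end{proof}

Theorems \ref{thm.upper} and \ref{thm.lower} together give the criterion stated in the Introduction.

\begin{corollary}
For any $a>0$ and any modulus $\omega$, the following are equivalent.
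\begin{enumerate}
\item[(i)] Osgood's condition \eqref{osgood} holds.
\item[(ii)] Under the unsaturated law, $W(t)\to0$ for all initial data and all regressors, of any dimension, that satisfy Assumptions \ref{as.mod} and \ref{as.pe}.
\item[(iii)] The same holds under the saturated law, for every box containing $0$ in its interior.
\end{enumerate}
\end{corollary}

\begin{remark}
Condition \eqref{osgood} holds for $\omega(r)=r(1+\log(1/r))$, where $G(t)=\log(1+\log t)$. It fails for $\omega(r)=r^\nu$ with $0<\nu<1$, and for moduli equal to $r\log^{1+\nu}(1/r)$ near zero with $\nu>0$. When identification fails in Theorem \ref{thm.lower}, the tracking error still tends to zero and the moving average of $\hat\theta$ still tends to $\theta$, by Theorem \ref{thm.upper}. The remaining error is an oscillation of nonvanishing power. Because $\phi\to g\ne0$, it also appears in the control input.
\end{remark}

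\section{Concluding remarks}

For bounded, uniformly continuous regressors, the integral law needs only excitation to identify the parameters. The incremental law also needs regularity: under excitation on the update grid, Osgood's condition is necessary and sufficient for a guarantee over a class of regressors. For the unsaturated law, the worst-case mean-square error decays like $\exp(-c\int_{1/t}^1dr/\omega(r))$, up to the value of $c$.

Three questions are left open. The constants in the exponents of the upper and lower bounds are not matched. The regressor of Theorem \ref{thm.lower} is tuned to the given $b,\kappa,\gamma,\tau$, and we do not know whether one regressor can defeat all tunings. Finally, for the unsaturated law with a state-dependent regressor, Assumption \ref{as.mod} has to be verified along the trajectory, since Corollary \ref{cor.state} relies on saturation.

\section*{Appendix}

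We prove Lemma \ref{lem.seq}. Put $y_*=1/\omega(1)$, and enlarge $C_1$ so that $2C_1\ge y_*$. For $y\ge y_*$, let $r(y)=\omega^{-1}(1/y)$. Both $r(y)$ and $yr(y)$ are nonincreasing, and $yr(y)\le y_*$.

Fix $k\ge1$. We may assume that $L_k>0$. Define
\[
y_j=\frac{2C_1\Lambda_j}{L_j},\qquad r_j=r(y_j),\qquad x_j=\frac{E_j}{\sqrt{L_j}}\qquad(j\le k),
\]
and $q_j=\log(L_j/L_{j+1})$ for $j<k$. The sequence $y_j$ is nondecreasing and $y_0\ge y_*$. Taking $r=r_j$ in \eqref{seq2}, and then using \eqref{seq1}, we get
\begin{equation}\label{app1}
r_j^2\le2C_1x_j^2,\qquad q_j\ge2ax_j^2\ge\frac{a}{C_1}r_j^2 .
\end{equation}
The recursion for $\Lambda_j$ gives $\log(y_{j+1}/y_j)\le q_j+2C_1x_j/y_j$. Consequently,
\[
\int_{y_j}^{y_{j+1}}r(y)\,dy\le r_jy_j\log\frac{y_{j+1}}{y_j}\le y_*q_j+2C_1r_jx_j\le Cq_j ,
\]
where the last step uses \eqref{app1}. In the same way,
\[
\int_{y_*}^{y_0}r(y)\,dy\le y_*\log\frac{y_0}{y_*}\le C\Bigl(1+\log\frac{\Lambda_0}{L_0}\Bigr).
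\]
Let $Q=\log(\Lambda_0/L_k)=\log(\Lambda_0/L_0)+\sum_{j<k}q_j$. Integrating over the level sets of $1/\omega$, and adding the preceding bounds, we obtain
\begin{equation}\label{app2}
G(1/r_k)=\int_{r_k}^1\frac{dr}{\omega(r)}\le y_*+\int_{y_*}^{y_k}r(y)\,dy\le C(1+Q).
\end{equation}

If $r_k\le k^{-1/3}$, then \eqref{G} and \eqref{app2} give $G(k)\le3G(1/r_k)\le C(1+Q)$. Otherwise $r_j>k^{-1/3}$ for all $j\le k$, and \eqref{app1} and \eqref{G} give
\[
Q\ge\frac a{C_1}k^{1/3}\ge c\log k\ge cG(k).
\]
In both cases $Q\ge cG(k)-1$, which is the assertion of the lemma. \qed

\end{document}
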